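# The price of a single loop in two time scale stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two time scale scheme is meant to imitate a nested iteration. We ask how small its slow stepsize must be for this to work. Suppose that the fast noise is i.i.d. with a nondegenerate Gaussian component, the fast drift and its equilibrium are Lipschitz in the slow variable, the slow drift is bounded and the slow noise is sub-exponential. Then a concentration bound attained by the inner loop in $m$ steps passes to the coupled scheme once the slow stepsize is of order $m^{-3/2}$. We find the optimal constant in this transfer. We also construct smooth systems in $\mathbb R^4\times\mathbb R$, with exponentially stable fast dynamics, on which every nonincreasing slow stepsize sequence loses to the nested iteration. Without noise the loss is exponential. With Gaussian noise, the number of iterations is raised to the power $3/2$, up to logarithms.

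## I. Introduction

Let $x_k\in\mathbb R^d$ and $y_k\in\mathbb R^s$ be generated by
$$x_{k+1}=x_k+a_k\big(h(x_k,y_k)+M^{(1)}_{k+1}\big),\tag{1}$$
$$y_{k+1}=y_k+b_k\big(g(x_k,y_k)+M^{(2)}_{k+1}\big),\tag{2}$$
with deterministic stepsizes $0<b_k\le a_k<1$. One usually takes both sequences square summable but not summable, with $b_k/a_k\to0$. Our results allow this without requiring it. The associated ordinary differential equations (ODEs) are
$$\dot x=h(x,y)\quad(y\text{ fixed}),\qquad\qquad \dot y=g(\lambda(y),y).\tag{3}$$
In the classical theory [2], they have globally asymptotically stable equilibria $\lambda(y)$ and $y^*$.

Call (1) with $y$ held fixed the *inner loop*. The *nested iteration* alternates $m$ steps of the inner loop with one update of $y$. The scheme (1)–(2) is its single loop counterpart. If $m$ inner steps suffice, it is natural to expect that a small multiple of $1/m$ is a safe slow stepsize, since $y$ then hardly moves in $m$ steps. The two methods would then cost about the same.

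Borkar and Pattathil [1] extended the single time scale concentration bound of [3] to (1)–(2). For accuracy $\epsilon$, their theorems require $b_n/a_n\le\epsilon/(8K)$ with an unspecified constant $K$. Their failure probability contains the sum $\sum_n\exp(-C\sqrt{\epsilon a_n/b_n})$. Sharper rates have since been obtained for linear, strongly monotone or contractive systems [4]–[7], along with lower bounds [4], [6], [8]. For contractive systems, the tracking error $\sqrt a+b/a$ is balanced at $b=a^{3/2}$ [5], [7]. Single and double loops have been compared in optimization [9], [10], where the gaps are polynomial in the condition number. We know of no earlier superpolynomial gap.

Our aim is to determine how far the dependence on $b_n$ in [1] can be improved. There are two parts.

1. Under the assumptions below, an $m$-step failure probability $e^{-\ell}$ for the inner loop becomes essentially
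$$\exp\Big(-\Big(\sqrt\ell-\frac{LB_g\,b\,m^{3/2}}{\sqrt{24}\,\sigma}\Big)_+^2\Big)$$
for the coupled scheme, at a radius enlarged by $O(bm)$ (Theorem IV.1). No contraction or regularity in $x$ is needed. In this class, with the dimension unrestricted, the constant $24$ is optimal (Theorem IV.2).

2. The expectation $b\approx1/m$ is false even in fixed dimension, for systems with uniformly bounded derivatives that satisfy the hypotheses of [1]. With nonincreasing $\{b_k\}$, a task costing the nested iteration $O(m)$ steps can cost (1)–(2) at least $e^{cm}$ steps without noise, and $m^{3/2}$ steps, up to logarithms, with Gaussian noise (Theorem IV.3). Without noise, a superpolynomial gap can survive the exact initialization $x_0=\lambda(y_0)$ (Theorem IV.4).

Some restriction on $\{b_k\}$ is needed in the second part, since an on-off sequence imitates a nested iteration.

Several ingredients are borrowed. Comparison with a frozen chain is standard in adaptive Monte Carlo [11]. Section II uses the composition and Hölder arguments for Rényi divergence, as in [12]. The example in Section III exploits delayed loss of stability, whose sensitivity to small noise is well known [13].

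Let $\mathcal F_k$ be the history up to time $k$. For the upper bound we assume the following.

- **(A1)** The maps $h,g$ are Borel, $\|h(x,y)-h(x,y')\|\le L\|y-y'\|$, $\|g\|\le B_g$, and $\lambda$ is $L_\lambda$-Lipschitz.
- **(A2)** $M^{(1)}_{k+1}$ is independent of $\mathcal F_k$ and distributed as $\sigma Z+U$. Here $\sigma>0$, $Z$ is standard Gaussian, and $U$ is independent of $Z$.
- **(A3)** $\mathbb E[M^{(2)}_{k+1}\mid\mathcal F_k]=0$ and $\mathbb E[e^{\|M^{(2)}_{k+1}\|/u_0}\mid\mathcal F_k]\le2$ for some $u_0>0$.

The two noises may be dependent.

## II. A Change of Measure Formula

The following lemma takes the place of Alekseev's formula in [1].

**Lemma II.1.** *Assume (A1) and (A2). Let $\bar y$ be $\mathcal F_n$-measurable, and let $E$ be an event determined by $\bar y$ and $x_n,\dots,x_{n+m}$. Suppose that $E$ has probability at most $e^{-\ell}$ for the inner loop at $\bar y$, started from $x_n$ at time $n$. For $\nu>0$, put*
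$$G=\Big\{L^2\sum_{k=n}^{n+m-1}\|y_k-\bar y\|^2\le2\sigma^2\nu^2\Big\}.$$
*Then the coupled scheme satisfies $\mathbb P(E\cap G\mid\mathcal F_n)\le e^{-(\sqrt\ell-\nu)_+^2}$.*

*Proof.* We work conditionally on $\mathcal F_n$. Let $f>0$ be the density of $\sigma Z+U$. For $q>1$, the function $(u,u')\mapsto u^q(u')^{1-q}$ is jointly convex. Jensen's inequality over $U$ and a Gaussian integral give
$$\int f(u-\Delta)^qf(u)^{1-q}\,du\le e^{q(q-1)\|\Delta\|^2/(2\sigma^2)}.\tag{4}$$
Put $\Delta_k=h(x_k,y_k)-h(x_k,\bar y)$ and define $d\mathbb Q=\mathcal L\,d\mathbb P$, where
$$\mathcal L=\prod_{k=n}^{n+m-1}\frac{f(M^{(1)}_{k+1}+\Delta_k)}{f(M^{(1)}_{k+1})}.$$
Under $\mathbb Q$, the variable $M^{(1)}_{k+1}+\Delta_k$ has conditional density $f$ given $\mathcal F_k$. Hence $\{x_k\}$ is the inner loop at $\bar y$, and $\mathbb Q(E)\le e^{-\ell}$.

By (4) and successive conditioning,
$$\mathbb E_{\mathbb Q}\Big[\mathcal L^{-q}\exp\Big(-\frac{q(q-1)}{2\sigma^2}\sum_k\|\Delta_k\|^2\Big)\Big]\le1.$$
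Thus $\mathbb E_{\mathbb Q}[\mathcal L^{-q}1_G]\le e^{q(q-1)\nu^2}$. Hölder's inequality gives
$$\mathbb P(E\cap G)=\mathbb E_{\mathbb Q}[\mathcal L^{-1}1_{E\cap G}]\le e^{-(1-1/q)\ell+(q-1)\nu^2}.$$
Take $q=\sqrt\ell/\nu$ if this exceeds $1$. Otherwise the claim is trivial. ∎

## III. Error Bounds

This section builds the vector field used in the lower bounds. Throughout, $T$ is a sufficiently large integer. The constants $c,K>0$ and those in $O(\cdot)$ are absolute, and $o(1)$ refers to $T\to\infty$, uniformly in the stepsizes. We use two sets of parameters.

| | $\sigma$ | $P$ | $\omega$ | $\Lambda$ |
|---|---|---|---|---|
| Case (a) | $0$ | $40T$ | $1/10$ | $1$ |
| Case (b) | $1$ | $T^3$ | $1/T$ | $T^8$ |

Fix three smooth functions.

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$.
- $S$ is odd, $0\le S'\le1$, $S(w)=w$ on $[-1,1]$, and $S=2$ on $[3,\infty)$.
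- $\chi:\mathbb R/2\pi\mathbb Z\to[0,2]$ equals $2$ on $[0,1]$ and vanishes outside $[-\omega,1+\omega]$. Its $j$th derivative is at most $C_j\omega^{-j}$ in absolute value.

For $e=(z,w,v)\in\mathbb C\times\mathbb R\times\mathbb R=\mathbb R^4$, let $r$ and $\theta$ be the modulus and argument of $z$. Define $F=(F_z,F_w,F_v)$ by
$$\begin{aligned}
F_z&=\frac1T\Big[(i-1)z+\psi(v)\psi(r)\frac zr\Big],\\
F_w&=-w+\psi(r)\chi(\theta)S(w),\\
F_v&=-v/P+\psi(|w|)\,\psi(2-v).
\end{aligned}\tag{5}$$
The variable $z$ is a clock, which keeps running while $v\ge1/2$. In each turn of the clock, $w$ is amplified by about $e^T$ and then damped by a larger factor. The variable $v$ drains slowly and is refilled when $|w|$ is large. Left alone, $w$ dies out and the clock stops. An exponentially small input to $w$ will keep it running.

The field $F$ is smooth, and its derivatives of order $j\ge1$ are bounded by $C_j'\omega^{-j}$.

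**Lemma III.1.** *Solutions of $\dot e=F(e)$ satisfy*
$$\|e(t)\|\le e^{-t/P}\|e(0)\|+5\qquad\text{and}\qquad\|e(t)\|\le Ke^{-t/P}\|e(0)\|.$$

*Proof.* From (5),
$$r(t)\le e^{-t/T}r(0)+1,\quad |w(t)|\le e^{-t}|w(0)|+4,\quad |v(t)|\le e^{-t/P}|v(0)|+2.$$
This proves the first bound. The set $\mathcal D=\{r\le1/4,\ |w|\le1/4\}$ is invariant. On it, $F$ is linear and the norm decays at rate at least $1/P$.

Suppose that $\|e(0)\|\le6$. If $z\ne0$, then $\dot\theta=1/T$ and $\frac d{dt}|w|\le(\chi(\theta)-1)|w|$. A full turn therefore multiplies $|w|$ by at most $e^{-3T}$, and a partial turn by at most $e^{1.2T}$. If $z=0$, then $\dot w=-w$. In either case $|w|\le1/4$ from time $7T$ on. After a further time $4P$ we have $v\le1/4$, and after a further $4T$ we have $r\le1/4$. So $\mathcal D$ is reached by time $5P$.

Now let $\|e(0)\|\ge1/4$ be arbitrary. By the first bound, $\|e(t_0)\|\le6$ at $t_0=P\log(4\|e(0)\|)$. For $t\le t_0+5P$ we have $5\le20e^5e^{-t/P}\|e(0)\|$, and thereafter the solution lies in $\mathcal D$. Smaller initial conditions start in $\mathcal D$. ∎

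We turn to the perturbed recursion
$$e_{k+1}=e_k+\alpha_kF(e_k)+\xi_k,\qquad0<\alpha_k\le1/\Lambda.\tag{6}$$
Put $t_k=\sum_{j<k}\alpha_j$. A *stretch* $[j,n]$ of indices has *duration* $t_n-t_j$. A sequence is *calm* if its sum over each stretch of duration at most $P$ has norm at most $1/T$. We also write
$$\chi_k=\psi(r_k)\chi(\theta_k),\qquad A(j,n)=\sum_{k=j}^{n-1}\alpha_k(\chi_k-1).$$

### A. Deviation bound for $\{z_n\}$

**Lemma III.2.** *Let $[j,n]$ have duration at most $12T$. Suppose that $r_j\le6$ and that the $z$-component of $\{\xi_k\}$ is calm there. Then for some $\theta_*$,*
$$\theta_k=\theta_*+t_k/T+O(1/T)\pmod{2\pi}$$
*whenever $k\in[j,n]$ and $r_k\ge1/4$. The same holds if $\psi(v)$ is replaced by $1$ in $F_z$. In that case $r_j\ge3/4$ also implies*
$$r_k-1=(r_j-1)e^{-(t_k-t_j)/T}+O(1/T).$$

*Proof.* Write $F_z(e_k)=(i+c_k)z_k/T$ with real $c_k\in[-1,3]$. Let $\zeta(t_j)=z_j$ and $\dot\zeta=(i+c_k)\zeta/T$ on $[t_k,t_{k+1})$. Then $\{z_k\}$ is a perturbed Euler scheme for $\zeta$.

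The Lipschitz constant is $O(1/T)$, so $\zeta=O(1)$ on the stretch. The local errors are $O(\alpha_k^2/T^2)$ and sum to $O(1/T)$. The discrete Gronwall inequality gives $|z_k-\zeta(t_k)|=O(1/T)$. The argument of $\zeta$ grows at rate exactly $1/T$, which proves the first claim.

For the last claim, make the same comparison with $T\dot\zeta=(i-1)\zeta+\psi(|\zeta|)\zeta/|\zeta|$. Its modulus obeys $T\dot r=1-r$ when $r\ge1/2$. ∎

### B. Upper bound for $\{e_n\}$

Put $\delta=T^{-4}e^{-(1+2\omega)T}$.

**Lemma III.3.** *Suppose that $\|e_0\|\le4$, and that $\|\sum_{k<n}\xi_k\|\le\delta$ whenever $t_n\le15P$. Then $\|e_n\|\le7$ for $t_n\le15P$, and $\|e_n\|\le1/20$ for $7P\le t_n\le15P$.*

*Proof.* Let $(\hat z_n,\hat w_n,\hat v_n)=e_n-\sum_{k<n}\xi_k$. From (5),
$$|\hat z_{k+1}|\le\Big(1-\frac{\alpha_k}{2T}\Big)|\hat z_k|+\frac{\alpha_k}T\big(\psi(v_k)+2\delta\big),\tag{7}$$
$$|\hat w_{k+1}|\le e^{\alpha_k(\chi_k-1)}|\hat w_k|+3\alpha_k\delta.\tag{8}$$
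Inequality (7) gives $|\hat z_k|\le4$. Since $|\chi_kS|\le4$, we have $|\hat w_k|\le4+\delta$. Since $v$ is refilled only below $2$, and by at most $1$ in a step, $|\hat v_k|\le4$. This proves the first claim.

By Lemma III.2, a stretch of duration at most $2\pi T+1$ has $\chi_k>0$ for a total time of at most $\tau=(1+2\omega)T+O(1)$. On such a stretch $A\le\tau$. If its duration is at least $2\pi T$, then $A\le2\tau-2\pi T\le-3T$. Splitting a general stretch into full turns and a remainder gives
$$A(j,n)\le\tau\ \text{ always},\qquad A(0,n)\le-T\ \text{ if }t_n\ge7T.$$
Iterating (8) and using $P\le T^3$, we obtain, for $7T\le t_n\le15P$,
$$|w_n|\le4e^{-T}+45P\delta e^\tau+\delta=O(1/T).$$
Refilling has therefore stopped before time $P$, and $|v_n|\le4e^{1-t_n/P}+2\delta$. In particular $\psi(v_n)=0$ for $t_n\ge4P$. Now (7) gives $|z_n|\le4e^{-59}+5\delta$ for $t_n\ge7P$. Together these bounds prove the second claim. ∎

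### C. Lower bound for $\{e_n\}$

Let $\mathbf u$ be the unit vector in the $w$ direction. Take
$$e_0=(1,0,3/2),\qquad\xi_k=\alpha_k\sigma Z_{k+1}-\alpha_k\iota_k\mathbf u,\tag{9}$$
where the $Z_k$ are independent standard Gaussian vectors and the inputs $\iota_k\ge0$ are deterministic.

**Lemma III.4.** *Suppose that for $1\le k<N$,*
$$\iota_k\ge e^{-T/2}\ \text{ in case (a)},\qquad\max\{\sqrt{\alpha_k},\iota_k\}\ge Te^{-T}\ \text{ in case (b)}.$$
*In case (b), suppose also that $N\le e^{4T}$. Then $|r_n-1|\le1/10$ and $v_n\ge1/2$ for all $n\le N$. This holds surely in case (a), and with probability $1-o(1)$ in case (b).*

*Proof.* Replace $\psi(v)$ by $1$ in $F_z$. It suffices to treat this modified recursion, since it agrees with (6) as long as $v_n\ge1/2$. The clock is now independent of the noise in $w$.

*Step 1: the clock.* In case (b), each coordinate of $\sum\alpha_kZ_{k+1}$ over a stretch of duration at most $P$ has variance at most $P/\Lambda=T^{-5}$. By the Gaussian maximal inequality, $\{\alpha_k\sigma Z_{k+1}\}_{k<N}$ is calm except with probability at most $8Ne^{-T^3/8}=o(1)$. In case (a), this sequence is zero.

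Condition on its $z$-component, assumed calm. Apply Lemma III.2 on successive stretches of duration in $[T,T+1]$. This gives $|r_k-1|\le1/20$ at their endpoints and $|r_k-1|\le1/10$ throughout.

By the same lemma, every time interval of length $12T$ in $[0,t_N]$ contains a *pass*, in which the angle runs from about $\pi$ to about $2\pi+1$. Precisely, a pass consists of indices $k_0<k_1<k_2<k_3$ with
$$A(k_0,k_1)\le-2T,\qquad\chi_k=2\quad(k_1\le k<k_3),$$
$$T-O(1)\le t_{k_2}-t_{k_1}\le T,\qquad t_{k_3}-t_{k_2}\ge1.$$
The pass *succeeds* if $w_k\le-1$ for some $k\in[k_1,k_2]$.

*Step 2: one pass.* Condition also on $w_0,\dots,w_{k_0}$, and suppose that $w_{k_0}\le5$. We have
$$w_{k+1}=f_k(w_k)+\alpha_k(\sigma Z^w_{k+1}-\iota_k),\qquad f_k(w)=(1-\alpha_k)w+\alpha_k\chi_kS(w).$$
The map $f_k$ is odd and nondecreasing, with Lipschitz constant at most $e^{\alpha_k(\chi_k-1)}$. Let $w'$ follow this recursion from $w'_{k_0}=0$, with the same noise and no input. Then $w_{k_1}\le w'_{k_1}+5e^{-2T}$. By symmetry, $w'_{k_1}\le0$ with probability at least $1/2$, and surely in case (a).

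Put $\Pi_k=\prod_{k<j<k_2}(1+\alpha_j)$ and
$$V=\sum_{k=k_1}^{k_2-1}\Pi_k\alpha_k(\sigma Z^w_{k+1}-\iota_k).$$
This variable is independent of $w'_{k_1}$. For $k_1\le k<k_2$ and $w\ge-1$, we have $f_k(w)\le(1+\alpha_k)w$. So if $w'_{k_1}\le0$ and the pass fails, then $-1<w_{k_2}\le5e^{-T}+V$. Hence $w'_{k_1}\le0$ and $V\le-2$ together force success.

Consider the indices $k\ge k_1$ with $t_k<t_{k_1}+1$. Their stepsizes sum to at least $1$.

- In case (a), $1+\alpha\ge2^\alpha$ gives $\Pi_k\ge c2^T$ for these indices. Thus $V\le-c2^Te^{-T/2}\le-2$.
- In case (b), $\Pi_k\ge ce^T$ for these indices. At least half of their stepsize mass has $\iota_k\ge Te^{-T}$, or at least half has $\alpha_k\ge T^2e^{-2T}$. So the Gaussian variable $V$ has mean at most $-cT$, or has nonpositive mean and variance at least $cT^2$. Either way, $\mathbb P(V\le-2)\ge1/2-o(1)$.

The pass therefore succeeds surely in case (a), and with conditional probability at least $1/5$ in case (b).

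*Step 3: many passes.* The drift of $w$ is at most $-1/2$ above $9/2$, and $f_k$ is monotone. Hence $w_k\le5$ throughout when the noise is calm.

An interval of length $P/2$ contains $\lfloor P/(24T)\rfloor$ disjoint passes. This number is $1$ in case (a) and at least $T^2/25$ in case (b). In case (b), successive conditioning bounds by $(4/5)^{T^2/25}$ the probability that all of them start with $w\le5$ and fail. Take a union bound over $n\le N$. Outside an event of probability $o(1)$, which is empty in case (a), the noise is calm and every interval $[t_n-P/2,t_n]\subset[0,t_N]$ contains a successful pass.

During $[k_1,k_3)$, we have $f_k(w)\le-1$ for $w\le-1$, and $f_k(w)\le w$ on $[-1,0]$. Sum the increments from the last visit to $(-\infty,-1]$. This shows that a successful pass has $w_k\le-1+1/T\le-1/2$ for $k_2\le k<k_3$. So $\psi(|w_k|)=1$ for a duration of at least $1$.

*Step 4: refilling.* On this event we prove $v_n\ge1/2$ by induction. Let $j$ be the first index with $t_j\ge t_n-P/2$.

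Suppose first that $v_k\ge3/2$ for some $k\in[j,n)$, as happens when $j=0$. Starting from the last such index gives
$$v_n\ge\tfrac32-\tfrac34-\tfrac1T.$$
Otherwise $\psi(2-v_k)=1$ throughout $[j,n)$. A successful pass adds at least $1$, while draining removes at most $3/4$. Hence
$$v_n\ge\tfrac12+1-\tfrac34-\tfrac1T.$$
Both bounds exceed $1/2$. ∎

## IV. Concentration Bounds

### A. Concentration of $\|x_n-\lambda(y_n)\|$

Say that the inner loop has the *guarantee* $(R,\epsilon,\ell)$ on the window $[n,n+m]$ if the following holds. For every fixed $y$, and every starting point at time $n$ within $R$ of $\lambda(y)$,
$$\mathbb P\big(\|x_{n+m}-\lambda(y)\|>\epsilon\big)\le e^{-\ell}.$$
This is the kind of statement that a single time scale theorem such as [3] supplies.

Assume such a guarantee and (A1)–(A3). Fix $\eta>0$, and put
$$b=\max_{n\le k<n+m}b_k,\quad D=B_gbm,\quad\rho=(1+\eta)L_\lambda D,\quad\mu=\frac{LB_g\,b\,m^{3/2}}{\sqrt{24}\,\sigma}.$$
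Write $y_k=\tilde y_k+W_k$, where $W_k=\sum_{j=n}^{k-1}b_jM^{(2)}_{j+1}$.

Pinelis's inequality [14, Theorem 3.1] states the following for a Hilbert space martingale started at $0$, with increments $d_j$. If $\mathbb E[e^{t\|d_j\|}-1-t\|d_j\|\mid\mathcal F_{j-1}]\le\gamma_j$ for constants $\gamma_j$, then its norm ever reaches $u$ with probability at most $2e^{-tu+\sum\gamma_j}$. By (A3), we may take $\gamma_j=(tbu_0)^2$ when $tbu_0\le1$. Optimizing over $t$ gives
$$\mathbb P\Big(\max_{k\le n+m}\|W_k\|>\eta D\ \Big|\ \mathcal F_n\Big)\le2e^{-c_0\min(\eta,\eta^2)m},\tag{10}$$
where $c_0>0$ depends only on $B_g/u_0$.

Let $\tilde y$ be the average of $\tilde y_n,\dots,\tilde y_{n+m-1}$. It lies within $D/2$ of $y_n$, and
$$\sum_k\|\tilde y_k-\tilde y\|^2=\frac1m\sum_{j<k}\|\tilde y_k-\tilde y_j\|^2\le\frac{mD^2}{12}.$$
The ball of radius $D/2$ about $y_n$ has an $\eta D$-net with at most $(1+1/\eta)^s$ points. Off the event in (10), some net point $\bar y$ therefore satisfies
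$$\Big(\sum_{k=n}^{n+m-1}\|y_k-\bar y\|^2\Big)^{1/2}\le\Big(\frac1{\sqrt{12}}+2\eta\Big)D\sqrt m\le(1+7\eta)D\sqrt{\frac m{12}}.$$
It also satisfies $\|\lambda(y_{n+m})-\lambda(\bar y)\|\le2\rho$.

If $\|x_n-\lambda(y_n)\|\le R-\rho$, the guarantee applies at every net point. Use Lemma II.1 at each of them, with $\nu=(1+7\eta)\mu$ and $E=\{\|x_{n+m}-\lambda(\bar y)\|>\epsilon\}$. A union bound proves part (i) below. Part (ii) follows by applying (i) at the first time the radius $3\epsilon$ is exceeded.

**Theorem IV.1.** *Assume (A1)–(A3).*

*(i) Suppose the guarantee $(R,\epsilon,\ell)$ holds on $[n,n+m]$. Then on $\{\|x_n-\lambda(y_n)\|\le R-\rho\}$,*
$$\begin{aligned}&\mathbb P\big(\|x_{n+m}-\lambda(y_{n+m})\|>\epsilon+2\rho\mid\mathcal F_n\big)\\&\qquad\le(1+1/\eta)^s\,e^{-(\sqrt\ell-(1+7\eta)\mu)_+^2}+2e^{-c_0\min(\eta,\eta^2)m}.\end{aligned}\tag{11}$$

*(ii) Let $n_0<n_1\le n_2\le\infty$ and $R\ge4\epsilon$. For each $n\in[n_1,n_2]$, choose a window that ends at $n$ and starts at $n_0$ or in $[n_1,n)$. Suppose it has a guarantee $(R,\epsilon,\ell_n)$ and $\rho\le\epsilon$. Let $\pi_n$ be the right side of (11) for that window. Then on $\{\|x_{n_0}-\lambda(y_{n_0})\|\le R-\epsilon\}$,*
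$$\mathbb P\big(\|x_n-\lambda(y_n)\|\le3\epsilon\ \ \forall\,n\in[n_1,n_2]\mid\mathcal F_{n_0}\big)\ge1-\sum_{n=n_1}^{n_2}\pi_n.$$

To compare with [1], take constant steps $a,b$ on a window with $ma$ fixed, and let $\ell=I/a$. The first exponent in (11) is then $(\sqrt I-Cb/a)_+^2/a$, and the second has order $1/a$. Thus, under (A2), the stepsize ratio only corrects the single time scale exponent. It needs no term of its own.

We next show that (11) is attained. The idea is to let the fast recursion compute the least squares slope of its last $m$ noisy readings of $y$.

Fix $\ell,\mu>0$ and let $m\to\infty$. Take $s=L=B_g=\sigma=1$, $M^{(1)}=Z$ and $M^{(2)}=0$. Use the constant steps $a=m^{-5/4}$ and $b=\sqrt{24}\,\mu m^{-3/2}$. Put
$$\Gamma=m^{5/8},\qquad p_j=\tfrac{m+1}2-j\quad(2\le j\le m-1),\qquad H=\big(\sqrt{2\ell}\,\Gamma a\|p\|\big)^{-1}.$$
Then $\sum p_j=0$ and $\|p\|^2\sim m^3/12$. On $\mathbb R^m$ define
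$$Qx=\Big(0,\ \Gamma x^1,\ x^2,\dots,x^{m-2},\ H\sum_jp_jx^j\Big),\qquad h(x,y)=\frac{Qx-x}a+(y,0,\dots,0).$$
Since $Q^m=0$, the drift is Hurwitz and the state at time $m$ does not depend on $x_0$. The equilibrium is $\lambda(y)=ay(1,\Gamma,\dots,\Gamma,0)$, so $L_\lambda\le m^{-1/8}$.

Take $g=-S(y)/2$ and $y_0=-4$. For large $m$, this gives $y_n=y_0+nb$ for $n\le m$. For $2\le j\le m-1$ and $n\ge j$,
$$x^j_n=\Gamma a\,(y_{n-j}+Z^1_{n-j+1})+a\sum_{l=2}^jZ^l_{n-j+l}.$$
For fixed $n$, different $j$ involve disjoint sets of Gaussian variables. The last term has variance at most $ma^2=o(\Gamma^2a^2)$.

It follows that the first $m-1$ coordinates of $x_m-\lambda(y_m)$ have total second moment $O(m\Gamma^2a^2)\to0$. The last coordinate is Gaussian, with variance tending to $1/(2\ell)$. Its mean is $0$ for the inner loop. For the coupled scheme, its mean is
$$H\Gamma ab\|p\|^2=\frac{b\|p\|}{\sqrt{2\ell}}\longrightarrow\frac\mu{\sqrt\ell}.$$
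Since $\mathbb P(|Z^1|>\sqrt{2\ell})<e^{-\ell}$, we have proved the following.

**Theorem IV.2.** *Fix $\ell,\mu,\eta>0$. For all large $m$, the system above satisfies (A1)–(A3), has $b\le a$, and has the guarantee $(\infty,1,\ell)$ on $[0,m]$. Moreover, $\rho\to0$ and*
$$\mathbb P\big(\|x_m-\lambda(y_m)\|>1+2\rho\big)\longrightarrow\mathbb P\big(|Z^1+\sqrt2\,\mu|>\sqrt{2\ell}\big).$$
*Let $\ell\to\infty$ with $\mu/\sqrt\ell$ fixed. This limit is $e^{-(1+o(1))(\sqrt\ell-\mu)^2}$ if $\mu<\sqrt\ell$, and tends to $1$ if $\mu>\sqrt\ell$. Hence in Theorem IV.1 the power $3/2$ cannot be lowered, and the number $24$ cannot be raised.*

This example has growing dimension and a large Lipschitz constant in $x$. The next ones have neither, and they also keep the slow iterate away from its limit.

### B. Lower bounds for $\|y_n-y^*\|$

For $x\in\mathbb R^4$ and $y\in\mathbb R$, put $e=(x-y\mathbf u)/\Lambda$, and let $r$ be the modulus of its $z$-component. Define
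$$h(x,y)=F(e),\qquad g(x,y)=\psi(r)-(1-\psi(r))\tanh y.\tag{12}$$
Take $M^{(1)}=\sigma Z$, $M^{(2)}=0$, $y_0=1$, and $e_0$ as in (9).

Here $\lambda(y)=y\mathbf u$ and $|g|\le1$. The slow ODE is $\dot y=-\tanh y$, so $y^*=0$. Since $\Lambda\omega\ge1/10$, the derivatives of $h$ and $g$ of each positive order are bounded uniformly in $T$. By Lemma III.1, the fast ODE satisfies
$$\|x(t)-\lambda(y)\|\le Ke^{-t/(\Lambda P)}\|x(0)-\lambda(y)\|.\tag{13}$$
The standing hypotheses of [1] on the drifts and the noise thus hold. The scaled error obeys (6), with
$$\alpha_k=a_k/\Lambda,\qquad\xi_k=\alpha_k\sigma Z_{k+1}-\alpha_k\frac{b_k}{a_k}\,g(x_k,y_k)\,\mathbf u.$$

*The nested iteration.* In case (a), take $a=1/2$ and $m=14P$. Lemma III.3 applies to the inner loop with $\xi=0$.

In case (b), take $a=T^{-6}e^{-2T}$ and $m=\lceil7T^{17}e^{2T}\rceil$. Over the duration $15P$, each coordinate of the noise sum has variance at most $15T^{-11}e^{-2T}$. The hypothesis of Lemma III.3 then fails with probability at most $8e^{-cT^3}$. So the guarantee $(4\Lambda,\Lambda/20,T^2)$ holds on all windows of length between $m$ and $2m$.

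In both cases, a successful inner loop ends with $g=-\tanh y$. An outer step of size $1/2$ then maps $y\in[0,1]$ into $[0,2y/3]$ and leaves $\|e\|\le4$. The argument can therefore be repeated.

*The two time scale scheme.* While $r_k\ge1/2$ we have $g=1$. So Lemma III.4 applies with $\iota_k=b_k/a_k$. Its condition at index $k$ can fail only if $b_k<b_*$, where
$$b_*=e^{-T/2}\ \text{ in case (a)},\qquad b_*=T^{11}e^{-3T}\ \text{ in case (b)}.$$
In case (a), this follows from $a_k<1$. In case (b), failure requires both $a_k<T^{10}e^{-2T}$ and $b_k/a_k<Te^{-T}$.

Let $\{b_k\}$ be nonincreasing, and let $n_*\le\infty$ be the first index with $b_k<b_*$. Apply Lemma III.4 with $N=\min\{n_*,\lceil1/b_*\rceil\}$. On the event it provides, $y_n\ge1$ for $n\le N$. From $n_*$ on, each step moves $y$ by less than $b_*$. Hence $y_n>1/2$ for all $n\le1/(2b_*)$. In case (b), $1/(2b_*)\ge m^{3/2}/(\log m)^{37}$.

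*A matching schedule in case (b).* Keep $a$ as above and take $b=m^{-3/2}$. Apply Theorem IV.1(ii) with $n_0=0$, $n_1=m$, $n_2=\lfloor2m^{3/2}\rfloor$ and $\eta=1$. Use the window $[0,n]$ for $n<2m$, and $[n-m,n]$ afterwards. We may take $L=1$, so that $\mu\le1$ and
$$\sum_n\pi_n\le2m^{3/2}\big(2e^{-(T-8)^2}+2e^{-c_0m}\big)=o(1).$$
With probability $1-o(1)$, therefore, $r_n\le3/20$ and $g=-\tanh y_n$ throughout $[m,n_2]$. Since $|y_m-1|\le m^{-1/2}$ and $\tanh\frac12>0.46$, this gives $0\le y_{n_2}\le1/2$. We collect these conclusions.

**Theorem IV.3.** *For all large $T$, the system (12), with the stated initial condition, has the following properties.*

*(a) Without noise, a nested iteration attains $|y-y^*|\le(2/3)^J$ in $O(JT)$ steps. For (1)–(2), if $b_k/a_k\ge e^{-T/2}$ for all $k<n$, then*
$$\|x_n-\lambda(y_n)\|\ge0.9,\qquad y_n=1+\sum_{k<n}b_k.$$
*For all stepsizes with $\{b_k\}$ nonincreasing, $|y_n-y^*|>1/2$ for every $n\le\frac12e^{T/2}$.*

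*(b) With standard Gaussian fast noise, let $m=\lceil7T^{17}e^{2T}\rceil$. A nested iteration attains $|y-y^*|\le(2/3)^J$ in $J(m+1)$ steps with probability at least $1-Je^{-T^2}$. For (1)–(2), uniformly over stepsizes with $\{b_k\}$ nonincreasing,*
$$\mathbb P\Big(|y_n-y^*|>\tfrac12\ \ \forall\,n\le\frac{m^{3/2}}{(\log m)^{37}}\Big)=1-o(1).$$
*Suitable constant stepsizes attain $|y_n-y^*|\le1/2$ within $2m^{3/2}$ steps, with probability $1-o(1)$.*

In case (a), the initial condition lies in a fixed ball, the derivatives are bounded, and the relaxation time in (13) is $40T$. Yet for $\epsilon<0.9$, no bound of the form proved in [1] for that ball can take effect before $b_n/a_n$ has fallen below $e^{-T/2}$.

One may hope to escape this by running the inner loop once before starting. Moving $F$ to the slow time scale shows that this need not help. Use the parameters of case (a), with $x\in\mathbb C$ and $y=(z,w,v)\in\mathbb R^4$. Define
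$$\begin{gathered}h(x,y)=z-x,\qquad g(x,y)=\varphi(y)F(y)-\iota(x,z)\,\mathbf u,\\ \iota(x,z)=\psi(|z|)\,\psi(1-|z-x|)\operatorname{Im}\frac{z-x}z.\end{gathered}\tag{14}$$
Here $\varphi$ is smooth with values in $(0,1]$, equals $1$ for $\|y\|\le7$, and equals $1/\|y\|$ for $\|y\|\ge8$.

Then $g$ is bounded uniformly in $T$, and so are the derivatives of $h$ and $g$ of each positive order. We have $\lambda(y)=z$. The slow ODE is a time change of $\dot y=F(y)$, so $y^*=0$ is globally asymptotically stable. The bounds of Lemma III.1 hold for it when $\|y(0)\|\le2$. Start at $y_0=(1,0,3/2)$ and $x_0=\lambda(y_0)$.

*The nested iteration.* Use inner and outer stepsizes $1/2$, with $3T$ inner steps per outer step. At each outer step, $|z-x|=O(8^{-T})$. The resulting perturbations sum to $O(T8^{-T})\le\delta$ over the duration $15P$. By Lemma III.3, the iterates remain where $\varphi=1$, and $\|y\|\le1/20$ after $14P$ outer steps.

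*The two time scale scheme.* First generate $z_k$ and $x_k$ with $\psi(v)$ and $\varphi$ replaced by $1$. Step 1 of Lemma III.4, with $\alpha_k=b_k$, gives $|r_k-1|\le1/10$. Since $b_k\le a_k$ and
$$z_{k+1}-x_{k+1}=(1-a_k)(z_k-x_k)+b_k(i+c_k)z_k/T,$$
we have $|z_k-x_k|\le2/T$. Put $u_k=(z_k-x_k)/z_k$, so that $\iota_k:=\iota(x_k,z_k)=\operatorname{Im}u_k$. Then
$$u_{k+1}=\frac{(1-a_k)u_k+b_k(i+c_k)/T}{1+b_k(i+c_k)/T}.$$
Taking imaginary parts gives
$$\iota_{k+1}\ge(1-a_k)\iota_k+b_k/T-O(b_k/T^2).$$
Since $\iota_0=0$, it follows that $\iota_{k+1}\ge b_k/(2T)$.

Let $n_*$ be the first index with $b_k<2Te^{-T/2}$. Lemma III.4 applies to these inputs up to time $n_*$. The sequence it describes has $1/2\le v_k\le3$ and $|w_k|\le5$. So $\psi(v_k)=\varphi(y_k)=1$, and it is the true trajectory.

If $\{b_k\}$ is nonincreasing, then from $n_*$ on,
$$r_{k+1}\ge(1-b_k/T)r_k\ge(1-2e^{-T/2})r_k.$$
Hence $r_n\ge0.9(1-2ne^{-T/2})$ for all $n$. This proves our last theorem.

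**Theorem IV.4.** *For all large $T$, consider the noiseless system (14) in $\mathbb R^2\times\mathbb R^4$, started as above with $x_0=\lambda(y_0)$. A nested iteration attains $\|y-y^*\|\le1/20$ in $O(T^2)$ steps. For all stepsizes with $\{b_k\}$ nonincreasing, the scheme (1)–(2) has $\|y_n-y^*\|>1/2$ for every $n\le\frac15e^{T/2}$.*

## V. Conclusion

For the fast iterate to behave like an inner loop, it is not enough that the slow iterate moves little in $m$ steps. Under (A1)–(A3), it is enough that this motion is also hard to detect from $m$ noisy observations. That requirement gives the scale $m^{-3/2}$ and the constant $24$, and neither can be improved in this class. Without noise, a smooth system can react to exponentially slow motion, and the stepsize ratio required in [1] must then be exponentially small in the relaxation time.

Our noisy example in fixed dimension starts away from $\lambda(y_0)$, and the gap under exact initialization is proved only without noise. We leave open whether the constant $24$ is attained in fixed dimension with bounded derivatives, and what replaces Theorem IV.1 for discrete or Markov noise.
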